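\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{The Delay Cost of Ambiguous Silence in a Cognitive Shared Channel with a Rechargeable Primary Node}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A rechargeable primary node shares a multipacket reception channel with a secondary node that has a reliable power supply. The secondary senses when the primary is silent, but cannot tell whether the cause is an empty queue or an empty battery. We ask what this ambiguity costs in primary delay. Arrivals and harvests are Bernoulli, and all statistics are known. We consider the regime in which concurrent transmission strictly benefits the secondary but, if always used, would overload an otherwise stable primary. For every fixed finite battery, the least mean primary backlog at which the secondary comes within $\varepsilon$ of its maximum throughput is $\Theta(\sqrt{\log(1/\varepsilon)/\varepsilon})$. The lower bound covers all causal sensing protocols, even with overheard acknowledgements, and it is attained by a protocol that only counts active slots. A fixed access probability needs backlog $\Theta(1/\varepsilon)$. If the primary announces when its queue is empty, the optimum is $\Theta(1/\sqrt{\varepsilon})$, so the ambiguity costs a factor of order $\sqrt{\log(1/\varepsilon)}$. We also show that, with sensing alone, the battery capacity needed to keep the backlog bounded is $\Theta(\log(1/\varepsilon))$.
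\end{abstract}

\begin{IEEEkeywords}
cognitive network, energy harvesting, throughput--delay tradeoff, partial observation, multipacket reception
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{S}{pectrum} sensing gives a secondary user two pieces of information. An idle slot is an opportunity to transmit, and it is also evidence that the primary user has cleared its queue. The second piece is lost when the primary runs on harvested energy, because a heavily congested primary still falls silent whenever its battery runs out.

Pappas, Jeon, Ephremides, and Traganitis \cite{pappas} studied the stable throughput of such a system. Their secondary uses every idle slot and transmits over the primary with probability $p$. On one segment of the boundary of their region, the optimal value $p^*$ lies strictly between $0$ and $1$. It converts all of the primary's spare energy into retransmissions, and so it loads the primary critically. In this paper we ask how large the primary's backlog must be if the secondary is to come within $\varepsilon$ of that segment, when the secondary may process what it senses in any way it likes.

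For Bernoulli traffic and harvesting, known statistics, and any fixed finite battery, the answer is $\Theta(\sqrt{\log(1/\varepsilon)/\varepsilon})$. The reason is roughly as follows. While the primary is backlogged, its activity copies the harvesting process and says nothing about its queue. The secondary learns something only by letting the queue empty, and this wastes harvested energy. After $n$ slots without information, the queue length is uncertain by about $\sqrt n$. Finding the moment of emptying among that many candidates takes about $\log n$ wasted units. A backlog of order $\sqrt n$ therefore goes with a throughput loss of order $(\log n)/n$.

We briefly review the related work. Primary delay constraints are imposed in \cite{elshafie,ashour}, where the harvesting node is the secondary and a finite set of access parameters is optimized. When the controller sees the queue, the optimal tradeoffs between cost and delay go back to Berry and Gallager \cite{berry} and Neely \cite{neely}. Their square-root law comes from strict convexity of the cost, and for piecewise linear costs a logarithmic delay is achievable \cite{neely}. Our problem is linear, and its square root comes from the lack of information. Srivastava and Koksal \cite{srivastava} give tradeoffs for a harvesting node that sees its own buffers. Queue control with limited information is treated in \cite{lin,jagannathan,chadaga}, and the detection of covert traffic from busy periods in \cite{sahithi}. We are not aware of an earlier determination of the tradeoff when the emptiness of the queue is itself hidden in noise.

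The logarithm has known relatives. It appears in quickest change detection \cite{lorden}, in the energy cost of asynchronous communication \cite{chandar}, and in covert communication at an unknown time \cite{bash}. From this line of work we borrow the idea that a short signal at an uncertain position is undetectable, and the use of a second moment of the likelihood ratio to prove it. The additional difficulty here is feedback. The observer steers the queue that emits the signal, and thereby influences both the position and the length of the signal.

The paper is organized as follows. Section~\ref{sec:model} gives the model. Section~\ref{sec:main} describes the protocol and states the main theorem, which is proved in Section~\ref{sec:analysis}. Section~\ref{sec:large} lets the battery capacity grow. Section~\ref{sec:other} gives the corresponding laws for fixed access probabilities and for better informed secondaries. Section~\ref{sec:conclusion} concludes.

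\section{System Model}\label{sec:model}

We use the slotted system of \cite{pappas}. At the beginning of slot $t$ the primary holds $Q_t$ packets and $B_t$ energy units, with $Q_0=B_0=0$. The battery capacity $c$ is a positive integer or $\infty$. The primary is \emph{active}, and spends one unit on a transmission, when
\[
Y_t:=\ind\{Q_t>0,\ B_t>0\}
\]
equals $1$. Otherwise it is \emph{idle}. The secondary senses $Y_t$ without error and then chooses $U_t\in\{0,1\}$, where $U_t=1$ means that it transmits.

Let $D_t$ and $S_t$ indicate a successful transmission by the primary (node 1) and the secondary (node 2). Node $i$ succeeds with probability $q_{i/i}$ when it transmits alone, and with probability $q_{i/1,2}\le q_{i/i}$ when both transmit. The channel is i.i.d.\ over slots, and the two outcomes within a slot may be dependent. Packet arrivals $A_t$ and harvests $H_t$ are i.i.d.\ Bernoulli with means $\lambda$ and $\delta\in(0,1)$, independent of each other and of the channel. The state evolves as
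\begin{equation}\label{eq:dyn}
Q_{t+1}=Q_t-D_t+A_t,\qquad B_{t+1}=\min\{B_t-Y_t+H_t,\ c\}.
\end{equation}
The \emph{waste} is $W_t=B_t-Y_t+H_t-B_{t+1}\in\{0,1\}$. Note that $W_t=1$ requires $Q_t=0$ and $B_t=c$.

Write $a_0=q_{1/1}$, $a_1=q_{1/1,2}$, and $\Delta_1=a_0-a_1$. As in \cite{pappas}, let $\eta=a_0q_{2/1,2}-\Delta_1q_{2/2}$. We assume throughout that
\begin{equation}\label{eq:regime}
\eta>0,\qquad g_0:=\delta a_0-\lambda>0,\qquad g_1:=\lambda-\delta a_1>0 .
\end{equation}
In particular $0<\lambda<1$ and $a_1>0$. The optimal access probability and secondary throughput found in \cite{pappas} for $c=\infty$ are then
\[
p^*=\frac{g_0}{\delta\Delta_1}\in(0,1),\qquad \mu^*=(1-\delta)q_{2/2}+\delta p^*q_{2/1,2}.
\]
Our results show that $\mu^*$ is also the supremum of the throughput for every finite $c$.\footnote{For finite $c$, \cite{pappas} replaces $\delta$ by $\delta(1-\delta^c)/(1-\delta^{c+1})$, the probability that a continuous-time $M/M/1/c$ queue is nonempty. Under the slotted recursion \eqref{eq:dyn}, a backlogged primary eventually spends each unit in the slot after it is harvested. It is therefore active with probability $\delta$ for every $c\ge1$.}

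For a random sequence $(X_t)$, put $\av{X}=\limsup_{T\to\infty}T^{-1}\sum_{t<T}\E X_t$. The \emph{backlog} of a protocol is $\av{Q}$ and its \emph{gap} is $\av{\mu^*-S}$. In steady state, the mean primary delay is $\av Q/\lambda$ by Little's law.

A protocol may use a private random seed, independent of the arrivals, the harvests, and the channel. Call $O_t=(Y_t,U_t,D_t,S_t)$ the \emph{record} of slot $t$. We distinguish four nested classes.
\begin{itemize}
\item \emph{Fixed}: the protocol of \cite{pappas} with a constant $p$.
\item \emph{Sensing}: $U_t$ is any function of the seed, $O_0,\dots,O_{t-1}$, and $Y_t$.
\item \emph{Flagged}: $U_t$ may also depend on the flags $\ind\{Q_s=0\}$, $s\le t$.
\item \emph{Informed}: $U_t$ may also depend on $(Q_s,B_s)$, $s\le t$.
\end{itemize}
Let $Q^*_{\rm fix}(\varepsilon)$, $Q^*_{\rm sense}(\varepsilon)$, $Q^*_{\rm flag}(\varepsilon)$, and $Q^*_{\rm info}(\varepsilon)$ be the infima of the backlog over the protocols in each class with gap at most $\varepsilon$.

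The secondary always has a packet to send, as in the first dominant system of \cite{pappas}. The lower bounds for the last three classes also cover a secondary with independent bursty traffic, since its arrival sequence can be made part of the seed.

Logarithms are natural. Constants may depend on $\lambda$, $\delta$, and the success probabilities. They may also depend on $c$ unless we say otherwise.

\section{Main Results}\label{sec:main}

This section gives the protocol and the tradeoff that it attains.

\subsection{Description of the fill-and-drain protocol}\label{sec:protocol}

The secondary transmits in every idle slot. In \emph{mode 1} it also transmits in every active slot, and in \emph{mode 0} it transmits in none. A long primary queue grows at rate $g_1$ in mode 1 and shrinks at rate $g_0$ in mode 0. Let $c<\infty$ and $\gamma=\frac18\min\{g_0,g_1,1-\delta\}$. For a large integer $N$, set
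\[
m=\lceil16\gamma^{-2}\log N\rceil,\qquad N_0=m\lceil N/m\rceil,\qquad N_1=\left\lfloor\frac{g_0N_0-3c-2}{g_1}\right\rfloor .
\]
The protocol repeats the following \emph{round}.
\begin{enumerate}
\item \emph{Fill.} Use mode 1 for $N_1$ slots.
\item \emph{Drain.} Use mode 0 for up to $N_0/m$ blocks of $m$ slots. If a block contains at most $(\delta-2\gamma)m$ active slots, raise an \emph{alarm} and end the drain after that block.
\item \emph{Refill.} If there was an alarm, use mode 1 for $N$ further slots.
\end{enumerate}
The protocol does not use acknowledgements. The fill and the drain almost cancel, so the queue follows a sawtooth of height $\Theta(N)$ whose lowest point sinks slowly. The purpose of the sawtooth is to make the queue reach zero at full speed, which produces a visible drop in activity.

\subsection{The optimal tradeoff}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:regime} and fix $1\le c<\infty$. As $\varepsilon\downarrow0$,
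\[
Q^*_{\rm sense}(\varepsilon)=\Theta\!\left(\sqrt{\frac{\log(1/\varepsilon)}{\varepsilon}}\right).
\]
This order is attained by the fill-and-drain protocol, which has backlog $O(N)$ and gap $O(N^{-2}\log N)$.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:analysis}.
\end{IEEEproof}

Equivalently, if the primary tolerates a large mean backlog $N$, then the least throughput that a sensing secondary must give up is $\Theta(N^{-2}\log N)$. Table~\ref{tab:laws} compares this result with the laws proved in Section~\ref{sec:other}.

\begin{table}[h]
\centering
\caption{Least backlog at gap $\varepsilon$, under \eqref{eq:regime} and for fixed finite $c$}
\label{tab:laws}
\begin{tabular}{cccc}
\hline
Fixed & Sensing & Flagged & Informed\\ \hline
$\Theta(1/\varepsilon)$ & $\Theta(\sqrt{\log(1/\varepsilon)/\varepsilon})$ & $\Theta(1/\sqrt\varepsilon)$ & $\Theta(\log(1/\varepsilon))$\\ \hline
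\end{tabular}
\end{table}

\section{Analysis using Wasted Energy}\label{sec:analysis}

We first relate the gap to the waste and to the fraction $\pi=\av{\ind\{Q=0\}}$ of slots with an empty queue. The two bounds of Theorem~\ref{thm:main} are then proved in turn.

\begin{lemma}\label{lem:gap}
Every protocol with finite backlog has gap at least $(\eta/\Delta_1)\av W$. Equality holds if the secondary uses every idle slot and $\av B<\infty$. Moreover, if $c<\infty$, then
\begin{equation}\label{eq:pi}
\pi\le\big((1-\lambda)\delta\big)^{-c-1}\av W .
\end{equation}
\end{lemma}
\begin{IEEEproof}
The sequence $\E Q_t$ changes by at most $1$ per slot, so $\sum_{t\le T}\E Q_t\ge(\E Q_T)^2/2$. Finite backlog therefore gives $\E Q_T=o(T)$. In the same way, $\av B<\infty$ gives $\E B_T=o(T)$.

Let $y_T$ and $z_T$ be the averages of $\E Y_t$ and $\E[Y_tU_t]$ over $t<T$. By \eqref{eq:dyn},
\[
a_0y_T-\Delta_1z_T=\lambda+o(1),\qquad \delta-y_T=\frac1T\sum_{t<T}\E W_t+\frac{\E B_T}{T}.
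\]
Eliminating $z_T$ gives
\[
\frac1T\sum_{t<T}\E S_t\le q_{2/2}(1-y_T)+q_{2/1,2}z_T=\mu^*-\frac{\eta}{\Delta_1}(\delta-y_T)+o(1),
\]
with equality if every idle slot is used. This proves the first two claims.

Suppose that $Q_t=0$ and that each of the slots $t,\dots,t+c$ brings energy and no packet. Then $W_{t+c}=1$. Hence $\E W_{t+c}\ge((1-\lambda)\delta)^{c+1}\Pr[Q_t=0]$, which gives \eqref{eq:pi}.
\end{IEEEproof}

\subsection{The lower bound: brief emptiness cannot be detected}

Fix a sensing protocol. Let $\mathcal G_t$ be the $\sigma$-field generated by the seed and by $(O_s,A_s)$, $s<t$. It determines $Q_0,\dots,Q_t$. Let $\ell(t)$ be the last slot $s\le t$ with $Q_s=0$. Call slot $t$ \emph{exposed} if $Y_r=1$ for all $r$ with $\ell(t)<r<t$, and \emph{masked} otherwise. Which case holds is determined by $\mathcal G_t$. If $t$ is exposed, then so is every slot from $\ell(t)$ to $t$. Let $\chi=\av{\ind\{t\text{ is exposed}\}}$.

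\begin{lemma}\label{lem:mask}
In a masked slot, $\Pr[Y_t=1\mid\mathcal G_t]=\delta$. If $c<\infty$, then $\chi\le\big(2+\frac{c}{1-\delta}\big)\pi$.
\end{lemma}
\begin{IEEEproof}
If $t$ is masked, there is $r<t$ with $Y_r=0$ and $Q_r,\dots,Q_t>0$. Then $B_r=0$, and induction gives $Y_s=B_s=H_{s-1}$ for $r<s\le t$. The first claim follows because $H_{t-1}$ is independent of $\mathcal G_t$.

Now let $Q_s=0$. The number of exposed slots $t$ with $\ell(t)=s$ is at most $2$ plus the length of the run of active slots that starts at $s+1$. An active slot never raises the battery level, and lowers it if nothing is harvested. The run thus ends no later than the $c$-th slot after $s$ without a harvest. Its conditional mean length is at most $c/(1-\delta)$. Summing over $s$ proves the second claim.
\end{IEEEproof}

The next lemma is the main step. It shows that holding the queue well below $\sqrt n$ requires order $\log n$ exposed slots in every $n$ slots.

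\begin{lemma}\label{lem:window}
Let $\rho=1/\min\{\delta,1-\delta\}$ and $L=\lfloor\log n/(4\log\rho)\rfloor$. There are $\alpha>0$ and $n_0$, depending only on $\lambda$ and $\delta$, such that every sensing protocol satisfies
\begin{equation}\label{eq:window}
\frac{2n\chi}{L}+\frac{\av Q}{\sqrt n}\ge\alpha\qquad\text{for all }n\ge n_0 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Take $n$ large enough that $1\le L\le n/2$ and $\lambda+5/\sqrt n<1$. Fix a time $t_0$, condition on $\mathcal G_{t_0}$, and relabel the next $2n$ slots as $0,\dots,2n-1$. Within this proof, $Q_0$ is thus a given number. All estimates will be uniform in the conditioning, the protocol, and $c$.

\emph{Step 1: auxiliary laws.} Consider the finite set of all sequences $(O_t,A_t)_{0\le t<2n}$. On this set define
\[
Q_t=Q_0+\sum_{0\le s<t}(A_s-D_s),
\]
allowing negative values. Define $\ell(t)$ and exposed slots as before, using the fixed past where necessary. Let $n_e$ be the number of exposed slots in the window. Call the first $L$ of them \emph{marked}, and let $M_t$ be the event that slot $t$ is marked. This event is determined by the records and arrivals before $t$.

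The true conditional law $P$ generates each slot in three stages.
\begin{itemize}
\item $Y_t=1$ with a probability $r_t$ that depends on the earlier records and arrivals. By Lemma~\ref{lem:mask}, $r_t=\delta$ in masked slots. We also put $r_t=\delta$ after histories of probability zero.
\item $(U_t,D_t,S_t)$ is drawn from a kernel that depends only on $Y_t$ and the earlier records.
\item $A_t$ is drawn independently with mean $\lambda$.
\end{itemize}
Define $P_0$ by replacing $r_t$ with $\delta$ in every unmarked slot. Define $P_1$ from $P_0$ by changing the mean of $A_t$ to $\lambda+5/\sqrt n$ for $t\ge n$, keeping the other kernels. For $j\in\{0,1\}$, define $\tilde P_j$ from $P_j$ by using $\delta$ in the marked slots as well. The product form of these laws gives three facts.
\begin{enumerate}
\item[(i)] $P$ and $P_0$ give the same mass to every sequence with $n_e\le L$.
\item[(ii)] $P_j\le\rho^L\tilde P_j$, since at most $L$ factors differ and each ratio is at most $\rho$.
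\item[(iii)] Under $\tilde P_j$ the records are independent of the arrivals, and their law $\nu$ does not depend on $j$.
\end{enumerate}

\emph{Step 2: the records cannot distinguish $P_0$ from $P_1$.} Fix $j$ and write $O^{<t}=(O_0,\dots,O_{t-1})$. Put
\[
Z_t=\frac{P_j(O^{<t})}{\nu(O^{<t})},\qquad v_t=\frac{P_j(M_t,\,O^{<t})}{\nu(O^{<t})},\qquad p_t=P_j(Y_t=1\mid O^{<t}),
\]
with $p_t=\delta$ if $Z_t=0$. The sequence $Z_t$ is a $\nu$-martingale. The second-stage kernel depends only on the records, so it cancels in the likelihood ratio, and
\[
Z_{t+1}-Z_t=Z_t(p_t-\delta)\,\frac{Y_t-\delta}{\delta(1-\delta)} .
\]
In an unmarked slot, $P_j$ makes $Y_t=1$ with probability $\delta$. Hence $|p_t-\delta|\le P_j(M_t\mid O^{<t})$, that is, $Z_t|p_t-\delta|\le v_t$. By orthogonality of martingale increments,
\begin{equation}\label{eq:second}
\E_\nu(Z_{2n}-Z_n)^2\le\frac{1}{\delta(1-\delta)}\sum_{t=n}^{2n-1}\E_\nu v_t^2 .
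\end{equation}

We bound $v_t$ in two ways. First, at most $L$ slots are marked, so
\begin{equation}\label{eq:vsum}
\sum_t\E_\nu v_t=\sum_tP_j(M_t)\le L .
\end{equation}
Second, let $t\ge n$ be marked. All slots from $\ell(t)$ to $t$ are exposed, so $\ell(t)>t-L$. Thus $Q_s=0$ for one of the $L$ slots $s\in(t-L,t]$, and each of these has $s>n/2$. Given $O^{<t}$, the event $Q_s=0$ prescribes the value of $A_0+\dots+A_{s-1}$. Under $\tilde P_j$ this sum is independent of $O^{<t}$ by (iii), and it contains an independent binomial summand with parameters $\lceil n/2\rceil$ and $\lambda$. Each of its values therefore has probability at most $C/\sqrt n$, with $C$ depending only on $\lambda$. By (ii), for every record history of positive $\nu$-probability,
\begin{equation}\label{eq:vmax}
v_t\le\rho^L\tilde P_j(M_t\mid O^{<t})\le\rho^L\,\frac{CL}{\sqrt n}\le CLn^{-1/4}.
\end{equation}

By \eqref{eq:vsum} and \eqref{eq:vmax}, the right side of \eqref{eq:second} is $O(L^2n^{-1/4})$, which tends to $0$. The variable $Z_n$ is the same for $j=0$ and $j=1$, because the two laws agree on the first $n$ slots. The two versions of $Z_{2n}$ are therefore at distance $o(1)$ in $L^1(\nu)$. For $n\ge n_0$ and every event $\mathcal T$ determined by the records, we obtain
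\begin{equation}\label{eq:tv}
|P_1(\mathcal T)-P_0(\mathcal T)|\le\tfrac14 .
\end{equation}

\emph{Step 3: a short queue would distinguish them.} Let $F=\{0\le Q_{2n}\le\sqrt n\}$ and let $A=\sum_tA_t$ be the number of arrivals in the window. The quantity $A-Q_{2n}=\sum_tD_t-Q_0$ is determined by the records, and so is the event
\[
\mathcal T=\{A-Q_{2n}\ge2n\lambda+2\sqrt n\}.
\]
Under $P_j$, the sum $A$ has mean $2n\lambda+5j\sqrt n$ and variance at most $n/2$. By Chebyshev's inequality it deviates from its mean by $2\sqrt n$ or more with probability at most $1/8$. Consequently
\[
P_0(\mathcal T)\le\tfrac18+P_0(F^c),\qquad P_1(\mathcal T)\ge\tfrac78-P_1(F^c).
\]
With \eqref{eq:tv}, this gives $P_0(F^c)+P_1(F^c)\ge\frac12$.

The ratio $dP_1/dP_0$ involves only the last $n$ arrivals. Its second moment under $P_0$ is
\[
\Big(1+\frac{25}{n\lambda(1-\lambda)}\Big)^n\le\Lambda:=\exp\frac{25}{\lambda(1-\lambda)} .
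\]
By the Cauchy--Schwarz inequality, $P_1(F^c)\le\sqrt{\Lambda P_0(F^c)}$. The same bound trivially holds for $P_0(F^c)$. Hence $P_0(F^c)\ge\alpha:=1/(16\Lambda)$.

\emph{Step 4: return to the true system.} By (i), $P(F,\ n_e\le L)\le P_0(F)\le1-\alpha$. The queue is nonnegative under $P$, so
\[
\alpha\le P(n_e>L)+P(Q_{2n}>\sqrt n)\le\frac{\E_Pn_e}{L}+\frac{\E_PQ_{2n}}{\sqrt n}.
\]
Removing the conditioning and averaging over $t_0$ gives \eqref{eq:window}.
\end{IEEEproof}

Now take a sensing protocol with finite backlog and gap at most $\varepsilon$. By Lemmas~\ref{lem:gap} and \ref{lem:mask}, there is $\theta_1>0$, independent of $c$, such that $\chi\le e^{\theta_1c}\varepsilon$. Put
\[
x=\frac{e^{-\theta_1c}}{\varepsilon},\qquad n=\left\lfloor\frac{\alpha\,x\log x}{32\log\rho}\right\rfloor .
\]
If $x$ is at least a suitable constant $x_0$, then $n\ge\max\{x,n_0\}$ and $L\ge\log x/(8\log\rho)$. The first term of \eqref{eq:window} is then at most $\alpha/2$, and so
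\begin{equation}\label{eq:lower}
\av Q\ge\frac\alpha2\sqrt n\ge\kappa_0\sqrt{x\log x}.
\end{equation}
The constants $\kappa_0>0$ and $x_0$ do not depend on $c$. For fixed $c$, this is the lower bound of Theorem~\ref{thm:main}.

\subsection{The upper bound: performance of fill-and-drain}

Let $u_t$ be the mode in slot $t$. The three sequences
\begin{equation}\label{eq:centered}
A_t-\lambda,\qquad D_t-a_{u_t}Y_t,\qquad H_t-\delta
\end{equation}
are martingale differences with respect to the full history, and each is bounded by $1$ in absolute value. Put
\[
\xi_t=(A_t-\lambda)-(D_t-a_{u_t}Y_t)-a_{u_t}(H_t-\delta).
\]
Then $|\xi_t|\le3$, and the conditional variance of $\xi_t$ is at least $\lambda(1-\lambda)$.

For an interval $I$ of slots, write $Y(I)=\sum_{t\in I}Y_t$, and similarly for other sequences. Write $\partial_IQ$ and $\partial_IB$ for the changes of $Q$ and $B$ over $I$. If mode $u$ is used throughout $I$, then \eqref{eq:dyn} gives
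\begin{align}
Y(I)&=H(I)-\partial_IB-W(I),\label{eq:idY}\\
\partial_IQ&=\lambda|I|-a_uY(I)+\big(A(I)-\lambda|I|\big)-\big(D(I)-a_uY(I)\big)\label{eq:idQ}\\
&=(\lambda-\delta a_u)|I|+a_u\big(\partial_IB+W(I)\big)+\xi(I).\label{eq:idV}
\end{align}

Take $N$ large enough that $c<\gamma m$ and $m\le\min\{N,N_1\}$. A round lasts between $N$ and $R:=N_1+N_0+N=O(N)$ slots. Consider one round, conditioned on the history at its start. Let $X$ and $X'$ be the queue lengths at its start and end, and let $J$ be the indicator of an alarm. Let $\hat W$ and $\Xi$ be the sums of $W_t$ and $\xi_t$ over the round. By optional stopping, $\E\Xi=0$ and $\E\Xi^2\le9R$.

We have $3c+2\le g_0N_0-g_1N_1\le3c+3$, and $|\partial_IB|\le c$ for each of the at most three phases. Summing \eqref{eq:idV} over the phases gives
\begin{equation}\label{eq:round}
-6c-3+g_1NJ+\Xi\ \le\ X'-X\ \le\ -2+RJ+\hat W+\Xi .
\end{equation}

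Consider the intervals $I$ with $|I|\ge m$ that lie within the $R$ slots beginning at the start of the round. Let $G$ be the event that, on every such $I$, each sequence in \eqref{eq:centered} has a sum of absolute value at most $\gamma|I|$. Azuma's inequality gives $\Pr[G^c]\le6R^2e^{-\gamma^2m/2}\le N^{-5}$ for large $N$.

\begin{lemma}\label{lem:round}
Let $C_1=3+2/g_0$. There is $\kappa>0$ such that the following hold for all large $N$ and every starting state.
\begin{enumerate}
\item[(a)] On $G$, $\hat W\le C_1m\,\big(J+\ind\{X\le m\}+\ind\{X'\le m\}\big)$.
\item[(b)] If $X>R$, then $\E[X'-X]\le-1$.
\item[(c)] If $X\le m$, then $\Pr[J=1]\ge\kappa$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Let $I$ be an initial segment of a mode-1 phase with $|I|\ge m$. On $G$, \eqref{eq:idV} gives $\partial_IQ\ge(g_1-3\gamma)|I|-c>0$. The queue can thus be empty only in the first $m$ slots of the phase. So the refill wastes at most $mJ$ units. The fill wastes at most $m$ units, and none if $X>m$.

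Next let $I$ be a block of the drain that raises no alarm. On $G$, \eqref{eq:idQ} gives
\[
\partial_IQ\le\lambda m-a_0(\delta-2\gamma)m+2\gamma m\le-g_0m/2 .
\]
The drain wastes nothing unless the queue is empty in one of its slots. At the end of the first block in which this happens, the queue holds at most $m$ packets. This block can be followed by at most $2/g_0$ blocks without an alarm and one block with an alarm. The drain then wastes at most $(2+2/g_0)m$ units, and either $J=1$ or $X'\le m$. Adding the three phases proves (a).

(b) The queue cannot empty during the round, so $\hat W=0$. On $G$, \eqref{eq:idY} shows that each block has at least $(\delta-\gamma)m-c>(\delta-2\gamma)m$ active slots, so $J=0$. By \eqref{eq:round}, $\E[X'-X]\le-2+RN^{-5}\le-1$.

(c) Let $\Xi_0$ be the sum of $\xi_t$ over the $N_1+N_0$ slots beginning at the start of the round. On $G\cap\{J=0\}$ we have $\Xi=\Xi_0$, and \eqref{eq:round} and (a) give $0\le X'\le m+2C_1m+\Xi_0$. Hence
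\[
\Pr[J=1]\ge\Pr[\Xi_0<-3C_1m]-N^{-5}.
\]
Now $\E\Xi_0=0$ and $\E\Xi_0^2=\Theta(N)$, and Azuma's inequality gives $\E\Xi_0^4=O(N^2)$. By H\"older's inequality,
\[
\E|\Xi_0|\ge\frac{(\E\Xi_0^2)^{3/2}}{(\E\Xi_0^4)^{1/2}}=\Omega(\sqrt N).
\]
The negative part of $\Xi_0$ has mean $\frac12\E|\Xi_0|$. The Paley--Zygmund inequality, applied to this negative part, shows that $\Pr[\Xi_0\le-\frac14\E|\Xi_0|]$ is bounded below by a positive constant. Since $m=o(\sqrt N)$, (c) follows.
\end{IEEEproof}

Index the rounds by $k$. For quantities attached to rounds, let $\av{\cdot}$ denote the average over $k$. The function $f(x)=((x-R)^+)^2$ satisfies
\[
f(x')\le f(x)+2(x-R)^+(x'-x)+(x'-x)^2 .
\]
Lemma~\ref{lem:round}(b) therefore gives, for every $K$,
\begin{equation}\label{eq:lyap}
\E f(X_K)+2\sum_{k<K}\E(X_k-R)^+\le\sum_{k<K}\E(X_{k+1}-X_k)^2 .
\end{equation}
The right side is at most $KR^2$, so $\E X_K=o(K)$. Summing the left inequality of \eqref{eq:round} over the rounds now shows that alarms are rare:
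\begin{equation}\label{eq:alarm}
\av J\le\frac{6c+3}{g_1N}.
\end{equation}

On $G\cap\{J=0\}$, \eqref{eq:round} and Lemma~\ref{lem:round}(a) give $|X'-X|\le|\Xi|+O(m)$. In all cases $|X'-X|\le R$. Thus
\[
\E(X'-X)^2\le O(N)+R^2\Pr[J=1].
\]
By \eqref{eq:alarm}, the average of this bound over the rounds is $O(N)$. Then \eqref{eq:lyap} gives $\av X=O(N)$.

By Lemma~\ref{lem:round}(c), $\av{\ind\{X\le m\}}\le\av J/\kappa$. Lemma~\ref{lem:round}(a) and \eqref{eq:alarm} then give
\[
\av{\hat W}\le C_1m(1+2/\kappa)\av J+RN^{-5}=O(m/N).
\]
The first $T$ slots lie within the first $\lceil T/N\rceil$ rounds, and $Q_t\le X+R$ within a round. Hence
\[
\av Q\le\frac RN\big(\av X+R\big)=O(N),\qquad \av W\le\frac{\av{\hat W}}{N}=O\Big(\frac{\log N}{N^2}\Big).
\]
By Lemma~\ref{lem:gap}, the gap is $(\eta/\Delta_1)\av W$. Taking $N=\lceil C\sqrt{\log(1/\varepsilon)/\varepsilon}\,\rceil$ with a large constant $C$ completes the proof of Theorem~\ref{thm:main}.

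\section{The Case with Large Capacity Battery}\label{sec:large}

The constants in Theorem~\ref{thm:main} depend on $c$. We now determine how large the battery must be for the tradeoff to disappear.

\begin{theorem}\label{thm:large}
Assume \eqref{eq:regime}. There are positive constants $\theta_1,\theta_2,\kappa_0,x_0,C$, independent of $c$ and $\varepsilon$, with the following properties.
\begin{enumerate}
\item[(a)] If $x=e^{-\theta_1c}/\varepsilon\ge x_0$, then $Q^*_{\rm sense}(\varepsilon)\ge\kappa_0\sqrt{x\log x}$.
\item[(b)] A single sensing protocol has backlog at most $C$ and gap at most $Ce^{-\theta_2c}$ for every $1\le c\le\infty$. For $c=\infty$ its gap is zero.
\end{enumerate}
Hence, for each fixed backlog limit of at least $C$, the smallest battery with which a sensing protocol attains gap at most $\varepsilon$ within that limit has capacity $\Theta(\log(1/\varepsilon))$.
\end{theorem}

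The proof uses a standard drift bound, which is a special case of Hajek's \cite{hajek}.

\begin{lemma}\label{lem:drift}
Let $0<g\le1\le h$. Let $V_k\ge0$ be an adapted sequence with deterministic $V_0$ and $|V_{k+1}-V_k|\le h$. Suppose its conditional mean increment is at most $-g$ whenever $V_k\ge h$. Then $\limsup_k\E e^{\theta V_k}\le C$, where $\theta,C>0$ depend only on $g$ and $h$.
\end{lemma}
\begin{IEEEproof}
Take $\theta=g/(2h^2)$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\E e^{\theta V_{k+1}}\le(1-\theta g/2)\E e^{\theta V_k}+e^{2\theta h}$. Now iterate.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:large}]
Part (a) is \eqref{eq:lower}. For part (b), we use interference to test for stored energy: a primary with a charged battery can sustain an activity above $\delta$, and one with a depleted battery cannot.

Put $b=\lceil3/g_0\rceil$, $\beta=2/\gamma$, and $V=Q+\beta B$. In this proof $m$ is a large constant, independent of $c$. A round begins with a \emph{test} of $m$ slots in mode 1. The test is \emph{positive} if at least $(\delta+2\gamma)m$ of these slots are active, and in that case the round ends. Otherwise the round continues with $bm$ slots in mode 0.

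Let $G'$ be the event that all partial sums of the sequences \eqref{eq:centered} during the test are at most $m^{2/3}$ in absolute value. By Azuma's inequality, $\Pr[G']\to1$ as $m\to\infty$, uniformly in the starting state and in $c$. For large $m$ we have three facts.
\begin{itemize}
\item \emph{On $G'$, a positive test lowers $V$ by at least $m$.} By \eqref{eq:idY}, the battery changes by at most $m^{2/3}-2\gamma m\le-\gamma m$. The queue rises by at most $m$, and $\beta\gamma=2$.

\item \emph{On $G'$, the test is positive if it starts with $B\ge m$.} In this case the primary is idle during the test only when its queue is empty. If it is never idle, the claim is clear. Otherwise let $I$ consist of the test slots before the last idle one. Then $\partial_IQ\le0$, so \eqref{eq:idQ} gives $a_1Y(I)\ge\lambda|I|-2m^{2/3}$. The last $m-|I|-1$ slots are all active. Both $\lambda/a_1$ and $1$ are at least $\delta+8\gamma$. The number of active slots is therefore at least $(\delta+8\gamma)(m-1)-2m^{2/3}/a_1\ge(\delta+2\gamma)m$.

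\item \emph{If the round starts with $Q\ge(b+1)m$ and the test is not positive, then the mean change of $V$ over the round, given the history through the test, is at most $-m$.} The queue is nonempty in every slot of the round. Hence nothing is wasted, and the battery rises by at most $1$ over any interval. The test raises $V$ by at most $m+\beta$. By \eqref{eq:idV}, the mode-0 phase changes $V$ by at most $-g_0bm+1+\beta\le-3m+1+\beta$ in conditional mean.
\end{itemize}

Let $h=(1+\beta)(b+1)m$, which bounds the change of $V$ within a round. If $V\ge h$, then $B\ge m$ or $Q\ge(b+1)m$. The mean change of $V$ over the round is then at most $-m\Pr[G']+h(1-\Pr[G'])$, which is at most $-1$ for large $m$.

Lemma~\ref{lem:drift} thus applies at the starts of rounds. Rounds have bounded length, so the average over slots satisfies $\av{e^{\theta V}}\le C'$, with $\theta$ and $C'$ independent of $c$. This bounds $\av Q$ and $\av B$. Waste requires $V\ge\beta c$, so $\av W\le C'e^{-\theta\beta c}$. Lemma~\ref{lem:gap} completes the proof.
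\end{IEEEproof}

\section{Fixed, Flagged, and Informed Protocols}\label{sec:other}

To separate the effect of ambiguous silence from the other effects, we derive the remaining entries of Table~\ref{tab:laws}. These use familiar arguments. The first is a heavy-traffic estimate of Kingman's type, and the last follows the buffer partitioning method of \cite{berry,neely}.

\begin{theorem}\label{thm:other}
Assume \eqref{eq:regime} and fix $1\le c<\infty$. As $\varepsilon\downarrow0$,
\[
Q^*_{\rm fix}(\varepsilon)=\Theta(1/\varepsilon),\qquad Q^*_{\rm flag}(\varepsilon)=\Theta(1/\sqrt\varepsilon),\qquad Q^*_{\rm info}(\varepsilon)=\Theta(\log(1/\varepsilon)).
\]
\end{theorem}
\begin{IEEEproof}
For the lower bounds we may assume finite backlog. Lemma~\ref{lem:gap} then gives $\pi\le C_2\varepsilon$ for a constant $C_2$.

\emph{Informed protocols.} Suppose $Q_t\le k$. With conditional probability at least $((1-\lambda)\delta a_1)^{k+1}$, each of the next $k+1$ slots brings energy and no packet, and every primary transmission in them succeeds. Then $Q_{t+k+1}=0$. Taking $k=\lceil2\av Q\rceil$ and using Markov's inequality, we get
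\begin{equation}\label{eq:loglower}
\pi\ge\tfrac12\big((1-\lambda)\delta a_1\big)^{2\av Q+2}.
\end{equation}
This proves the lower bound.

For the upper bound, use blocks of a constant length $m\ge(c+1)/\min\{g_0,g_1\}$ and a threshold $N\ge m$. Use mode 1 in a block if it starts with $Q<N$, and mode 0 otherwise. By \eqref{eq:idV}, the values of $|Q-N|$ at the starts of blocks satisfy Lemma~\ref{lem:drift} with $g=1$ and $h=m$. Hence $\av Q\le N+O(1)$ and $\av W\le\pi=O(e^{-\theta N})$. Take $N$ to be a large multiple of $\log(1/\varepsilon)$.

\emph{Flagged protocols.} Consider a window of $n$ slots. Condition on the seed, on the past, and on the harvests and channel states in the window. As long as the queue is nonempty, the flags are zero, and the activity, the decisions, and the departures do not depend on the new arrivals. Consider the event that the queue is nonempty in all $n$ slots and holds at most $k$ packets afterwards. It confines the number of new arrivals to at most $k+1$ values, so its probability is $O((k+1)/\sqrt n)$. For large $n$, this is at most $\frac12$ when $k=\lfloor\kappa_1\sqrt n\rfloor$ with a small constant $\kappa_1$. Averaging over windows gives $n\pi+\av Q/k\ge\frac12$. The choice $n=\lfloor1/(4C_2\varepsilon)\rfloor$ proves the lower bound.

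For the upper bound, change the alarm rule of Section~\ref{sec:protocol}. The alarm is now raised at the first slot of the drain with $Q_t=0$, and that slot becomes the first slot of the refill. The drain then wastes nothing, and there is no alarm if $X>R$. So \eqref{eq:round} and Lemma~\ref{lem:round} remain true, and we again have $\av Q=O(N)$ and $\av J+\av{\ind\{X\le m\}}=O(1/N)$.

By \eqref{eq:idV}, the queue is empty after the first $j$ slots of a mode-1 phase only if the sum of $\xi_t$ over those slots is at most $c-g_1j$. By Azuma's inequality these probabilities have a bounded sum over $j$. Each mode-1 phase therefore wastes $O(1)$ units in conditional mean. On $G$, the fill wastes nothing if $X>m$. Hence $\av{\hat W}=O(1/N)$ and $\av W=O(N^{-2})$. Take $N$ to be a large multiple of $1/\sqrt\varepsilon$.

\emph{Fixed protocols.} Put $a=a_0-p\Delta_1\in[a_1,a_0]$, $g=\delta a-\lambda$, and $V=Q-aB$. Regard the secondary's coin as part of the channel, and define $\xi_t$ with $a$ in place of $a_{u_t}$. Then
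\[
V_{t+1}-V_t=-g+aW_t+\xi_t .
\]
If the backlog is finite, the time average of $\E W_t$ converges to $g/a$. This limit is positive by \eqref{eq:pi} and \eqref{eq:loglower}, so $g>0$. Conversely, if $g>0$, then Lemma~\ref{lem:drift} applied to $V+c$ with $h=c+1$ shows that $\E V_t^2$ is bounded. In this case the gap is $\eta g/(\Delta_1a)$.

Since $V_t=-ac$ whenever $W_t=1$,
\[
\E[V_{t+1}^2-V_t^2]=-2g\,\E V_t-2a^2c\,\E W_t+\E(V_{t+1}-V_t)^2 .
\]
The last term lies between $\lambda(1-\lambda)$ and $4$. Averaging over $t$ gives
\[
\frac{\lambda(1-\lambda)}{2g}-c\le\av Q\le\frac2g+c .
\]
The gap is $\Theta(g)$, and $g$ takes every value in $(0,g_0]$ as $p$ ranges over $[0,p^*)$. The claim follows.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

We determined the order of the optimal tradeoff between secondary throughput and primary backlog for a rechargeable primary with a fixed finite battery, in the regime \eqref{eq:regime}. A secondary that remembers what it senses can lower the backlog from order $1/\varepsilon$ to order $\sqrt{\log(1/\varepsilon)/\varepsilon}$, and no sensing protocol does better. Overhearing acknowledgements does not change this order. Learning why the primary is silent removes the logarithm, and a battery of logarithmic size makes the backlog bounded. We have not identified the leading constant in Theorem~\ref{thm:main}, and the two exponents in Theorem~\ref{thm:large} are not shown to coincide. The cases of unknown statistics and of correlated harvesting also remain open.

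\end{document}
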